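# A Short Proof of the Representation Theorem for Decrement Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decrement operators give up a belief in several small steps. Sauerwald and Beierle introduced them by thirteen postulates and characterised them by conditions on total preorders. This article gives a short, self-contained proof of that characterisation in its original setting, a finite signature and epistemic states with consistent beliefs. The preorder is built layer by layer, so transitivity needs no proof. The two iteration postulates that compare models with counter-models then become instances of one observation about a single world. We also show that the success condition in the theorem follows from the other conditions, and that consistency, which the original proof uses tacitly, cannot be omitted.

## 1 Introduction

An agent who learns must sometimes give up what she believes. The AGM theory [1] calls this a contraction and describes it by postulates. Representation theorems explain such postulates by a plausibility ordering of the possible worlds [6, 9].

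When changes are repeated, the ordering has to change too. Darwiche and Pearl [5] therefore attach it to an epistemic state and constrain how a revision may alter it. Corresponding constraints for contraction were studied by Chopra, Ghose, Meyer and Wong [4] and by Konieczny and Pino Pérez [11].

A change may also need several steps to succeed. For revision, this leads to the improvement operators of Konieczny and Pino Pérez [10]. For contraction, it leads to the decrement operators of Sauerwald and Beierle [15], whose main result [15, Thm. 2] represents them by so-called decreasing assignments.

The proof in [15] defines an ordering by contractions with pairs of worlds, and argues by cases that it is transitive and represents the operator. It then verifies six conditions in each direction. Later, Sauerwald, Kern-Isberner and Beierle [16] treated four of these six for ordinary contraction, taking the ordering from the known representation of AGM contraction. We know of no other proof of the full theorem.

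Our proof looks at the *cone* of a world, the set of worlds that are at most as plausible as it. The cone determines which contractions admit that world, and a larger cone means more of them. Two of the postulates thus say that cones of counter-models do not shrink and that cones of models do not grow. Written out, these are the required conditions on preorders.

For a finite non-empty signature, the contributions are:

- A proof of both representation theorems of [15] for consistent states. It relies on no earlier result and does not need the assumption $|\Sigma|>2$ made in the original proof.
- A proof that, for consistent states, the success condition in the main theorem is redundant.
- An example showing that the main theorem fails if an inconsistent state is admitted.

Section 2 fixes notation and names the ideas we borrow. Sections 3 and 4 state the theorems for weak decrement operators and decrement operators. Section 5 gives the example, and Section 6 compares the proofs. All proofs are in Appendix A.

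## 2 Background

We use propositional logic over a finite non-empty signature $\Sigma$. As in [15], each world $\omega\in\Omega$ is identified with its complete conjunction, so every set of worlds is the set of models $⟦\alpha⟧$ of some formula $\alpha$. For sets of formulas, $\Gamma=_\alpha\Delta$ means $Cn(\Gamma\cup\{\alpha\})=Cn(\Delta\cup\{\alpha\})$, where $Cn$ is deductive closure.

A total preorder $\le$ has strict part $<$ and symmetric part $\simeq$. We write $\omega_1\ll\omega_2$ if $\omega_1<\omega_2$ and no world lies strictly between them.

### 2.1 Epistemic States and Belief Changes

Each member $\Psi$ of a given set of *epistemic states* has a deductively closed belief set $\mathrm{Bel}(\Psi)$ with set of models $⟦\Psi⟧$. We write $\Psi\models\alpha$ for $\alpha\in\mathrm{Bel}(\Psi)$. A *belief change operator* maps a state $\Psi$ and a formula $\alpha$ to a state $\Psi\circ\alpha$. Operators associate to the left, and $\Psi\circ^n\alpha$ is the result of $n$ applications.

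Except in Section 5 and its proof, **all states are consistent**, that is, $⟦\Psi⟧\neq\emptyset$. This is used in [15] as well, in the proof of Lemma 2 there.

**Definition 1 (Strong Faithful Assignment [10]).** An assignment $\Psi\mapsto{\le_\Psi}$ of total preorders on $\Omega$ is *strong faithful* for $\circ$ if:

- (SFA1) $\omega_1,\omega_2\in⟦\Psi⟧$ implies $\omega_1\simeq_\Psi\omega_2$.
- (SFA2) $\omega_1\in⟦\Psi⟧$ and $\omega_2\notin⟦\Psi⟧$ imply $\omega_1<_\Psi\omega_2$.
- (SFA3) If $\alpha_i\equiv\beta_i$ for $i=1,\dots,n$, then ${\le_{\Psi\circ\alpha_1\circ\dots\circ\alpha_n}}={\le_{\Psi\circ\beta_1\circ\dots\circ\beta_n}}$.

Let $\min_\Psi X$ be the set of $\le_\Psi$-least elements of $X\subseteq\Omega$. For consistent states, (SFA1) and (SFA2) together say that

$$⟦\Psi⟧=\min\nolimits_\Psi\Omega. \tag{1}$$

### 2.2 Contraction and Choice

A contraction chooses among the counter-models of a formula. Rott [13] developed this link to rational choice, where the basic ordering result is due to Arrow [2].

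Ranking alternatives by repeatedly removing the chosen ones is a familiar device. Horan and Sprumont [8] call it the sequential solution, and in our setting the sets that remain are the complements of Grove's spheres [6]. Booth and Chandler [3] also build preorders layer by layer. Their Proposition 3 turns inclusions between sets of minimal worlds into pairwise comparisons, which is close in spirit to our Lemma 1. We borrow these ideas, but prove everything we need.

## 3 Weak Decrement Operators

The numbered definitions in this section and the next are those of [15], with the same labels for the postulates.

**Definition 2 (Hesitance).** An operator $\circ$ is *hesitant* if for all $\Psi$ and all $\alpha\not\equiv\top$ there is an $n\ge0$ with $\alpha\notin\mathrm{Bel}(\Psi\circ^n\alpha)$. In that case $\Psi\bullet\alpha$ denotes $\Psi\circ^n\alpha$ for the least such $n$, with $n=0$ when $\alpha\equiv\top$.

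**Definition 3 (Weak Decrement Operator).** A *weak decrement operator* is an operator $\circ$ with these properties:

- (D1) $\mathrm{Bel}(\Psi\bullet\alpha)\subseteq\mathrm{Bel}(\Psi)$.
- (D2) If $\alpha\notin\mathrm{Bel}(\Psi)$, then $\mathrm{Bel}(\Psi)\subseteq\mathrm{Bel}(\Psi\bullet\alpha)$.
- (D3) $\circ$ is hesitant.
- (D4) $\mathrm{Bel}(\Psi)\subseteq Cn(\mathrm{Bel}(\Psi\bullet\alpha)\cup\{\alpha\})$.
- (D5) If $\alpha_i\equiv\beta_i$ for $i=1,\dots,n$, then $\mathrm{Bel}(\Psi\circ\alpha_1\circ\dots\circ\alpha_n)=\mathrm{Bel}(\Psi\circ\beta_1\circ\dots\circ\beta_n)$.
- (D6) $\mathrm{Bel}(\Psi\bullet\alpha)\cap\mathrm{Bel}(\Psi\bullet\beta)\subseteq\mathrm{Bel}(\Psi\bullet(\alpha\land\beta))$.
- (D7) If $\beta\notin\mathrm{Bel}(\Psi\bullet(\alpha\land\beta))$, then $\mathrm{Bel}(\Psi\bullet(\alpha\land\beta))\subseteq\mathrm{Bel}(\Psi\bullet\beta)$.

An assignment satisfies **(decrement success)** if, for all $\Psi$ and $\alpha$, there is a least $n$ with $⟦\Psi\circ^n\alpha⟧\not\subseteq⟦\alpha⟧$, and for this $n$

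$$⟦\Psi\circ^n\alpha⟧=⟦\Psi⟧\cup\min\nolimits_\Psi⟦\neg\alpha⟧.$$

For a tautology no such $n$ can exist, and one takes $n=0$, as the proof in [15] does. The condition therefore says that $\circ$ is hesitant and that $⟦\Psi\bullet\alpha⟧=⟦\Psi⟧\cup\min_\Psi⟦\neg\alpha⟧$.

**Theorem 1 (Representation Theorem: Weak Decrement Operators [15]).** *For an operator $\circ$ on consistent states over a finite signature, the following are equivalent:*

- *(a) $\circ$ is a weak decrement operator.*
- *(b) Some strong faithful assignment for $\circ$ satisfies (decrement success).*

## 4 Decrement Operators

The postulates so far say little about a single step. One of the further postulates uses a comparison of formulas.

**Definition 4.** For hesitant $\circ$, let $\beta\preceq_\Psi\gamma$ mean $\mathrm{Bel}(\Psi\bullet(\beta\land\gamma))\subseteq\mathrm{Bel}(\Psi\bullet\beta)$. Its strict part is $\prec_\Psi$. We write $\beta\lll_\Psi\gamma$ if $\beta\prec_\Psi\gamma$ and no $\delta$ satisfies $\beta\prec_\Psi\delta\prec_\Psi\gamma$.

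**Definition 5 (Decrement Operator).** A *decrement operator* is a weak decrement operator with these properties:

- (D8) If $\neg\alpha\models\beta$, then $\mathrm{Bel}(\Psi\circ\alpha\bullet\beta)=_\alpha\mathrm{Bel}(\Psi\bullet\beta)$.
- (D9) If $\alpha\models\beta$, then $\mathrm{Bel}(\Psi\circ\alpha\bullet\beta)=_{\neg\beta}\mathrm{Bel}(\Psi\bullet\beta)$.
- (D10) If $\alpha\models\gamma$ and $\Psi\circ\alpha\bullet\beta\models\gamma$, then $\Psi\bullet\beta\models\gamma$.
- (D11) If $\neg\alpha\models\gamma$ and $\Psi\bullet\beta\models\gamma$, then $\Psi\circ\alpha\bullet\beta\models\gamma$.
- (D12) If $\alpha\models\beta$, $\neg\alpha\models\gamma$ and $\gamma\lll_\Psi\beta$, then $\beta\preceq_{\Psi\circ\alpha}\gamma$.
- (D13) $\mathrm{Bel}(\Psi\circ\alpha)\subseteq\mathrm{Bel}(\Psi)$.

**Definition 6 (Decreasing Assignment).** A strong faithful assignment for a hesitant operator $\circ$ is *decreasing* if

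- (DR8) $\omega_1\le_\Psi\omega_2\Leftrightarrow\omega_1\le_{\Psi\circ\alpha}\omega_2$ for all $\omega_1,\omega_2\in⟦\alpha⟧$,
- (DR9) $\omega_1\le_\Psi\omega_2\Leftrightarrow\omega_1\le_{\Psi\circ\alpha}\omega_2$ for all $\omega_1,\omega_2\in⟦\neg\alpha⟧$,

and if, for all $\omega_1\in⟦\neg\alpha⟧$ and $\omega_2\in⟦\alpha⟧$,

- (DR10) $\omega_1\le_\Psi\omega_2\Rightarrow\omega_1\le_{\Psi\circ\alpha}\omega_2$,
- (DR11) $\omega_1<_\Psi\omega_2\Rightarrow\omega_1<_{\Psi\circ\alpha}\omega_2$,
- (DR12) $\omega_2\ll_\Psi\omega_1\Rightarrow\omega_1\le_{\Psi\circ\alpha}\omega_2$,
- (DR13) $\omega_2\in\min_\Psi\Omega\Rightarrow\omega_2\le_{\Psi\circ\alpha}\omega_1$.

We can now state the main theorem.

**Theorem 2 (Representation Theorem: Decrement Operators [15]).** *For an operator $\circ$ on consistent states over a finite signature, the following are equivalent:*

- *(a) $\circ$ is a decrement operator.*
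- *(b) Some decreasing assignment for $\circ$ satisfies (decrement success).*

The method also shows that hesitance and success need not be assumed in (b). This addition is not used in the proof of Theorem 2.

**Proposition 1.** *Let $\circ$ be any operator on consistent states over a finite signature. Every strong faithful assignment for $\circ$ with (DR8)–(DR13) satisfies (decrement success).*

## 5 A Specific Decrement Operator

The statement of Theorem 2 in [15] does not mention consistency. To see that nothing is lost by assuming it, we admit inconsistent states in this section.

**Example 1.** Let $\Sigma=\{a\}$. The states are the four sets $K\subseteq\Omega$, with $⟦K⟧=K$. Put $K\circ\alpha=K$ if $K$ meets $⟦\neg\alpha⟧$, and $K\circ\alpha=K\cup⟦\neg\alpha⟧$ otherwise. This is full meet contraction [1], with the inconsistent state $\emptyset$ included.

**Proposition 2.** *Let $\Sigma$ be finite and non-empty. If some state is inconsistent, then no operator satisfies item (b) of Theorem 2. The operator of Example 1 nevertheless satisfies item (a).*

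Hence (b) implies (a) without any assumption of consistency, whereas the converse needs it.

## 6 Discussion and Future Work

The proof saves work in three places.

First, the preorder comes from a rank function. Totality and transitivity are then automatic, and two inclusions establish (decrement success). This replaces the case analyses in the proof of [15, Thm. 1]. It also avoids a step in the transitivity argument there that applies (D7) without its premise.

Second, (D10) and (D11) are the same statement with the two states exchanged and with $\alpha$ replaced by $\neg\alpha$. Lemma 1 settles both postulates in both directions, where [15] gives four separate arguments.

Third, minimal worlds are recovered from a contraction by a single intersection. This removes the distinction, made in [15] and [16], of whether the contracted formula is currently believed. It also reduces the comparison of formulas to a comparison of two worlds.

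Further iteration principles for contraction appear in Sauerwald's thesis [14], whose text we have not consulted. It would be worth examining whether cones also shorten their characterisations, and those of improvement operators [10].

## References

1. C. E. Alchourrón, P. Gärdenfors, D. Makinson. On the logic of theory change: Partial meet contraction and revision functions. *J. Symb. Log.* 50(2):510–530, 1985.
2. K. J. Arrow. Rational choice functions and orderings. *Economica* 26:121–127, 1959.
3. R. Booth, J. Chandler. Extending the Harper identity to iterated belief change. arXiv:1604.05419, 2016.
4. S. Chopra, A. Ghose, T. Meyer, K.-S. Wong. Iterated belief change and the recovery axiom. *J. Philos. Log.* 37(5):501–520, 2008.
5. A. Darwiche, J. Pearl. On the logic of iterated belief revision. *Artif. Intell.* 89:1–29, 1997.
6. A. Grove. Two modellings for theory change. *J. Philos. Log.* 17:157–170, 1988.
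7. W. L. Harper. Rational conceptual change. *PSA* 1976:462–494.
8. S. Horan, Y. Sprumont. Welfare criteria from choice: the sequential solution. Working paper, 2015.
9. H. Katsuno, A. O. Mendelzon. Propositional knowledge base revision and minimal change. *Artif. Intell.* 52(3):263–294, 1991.
10. S. Konieczny, R. Pino Pérez. Improvement operators. In *KR 2008*, pages 177–187.
11. S. Konieczny, R. Pino Pérez. On iterated contraction: syntactic characterization, representation theorem and limitations of the Levi identity. In *SUM 2017*, LNAI 10564.
12. I. Levi. Subjunctives, dispositions and chances. *Synthese* 34(4):423–455, 1977.
13. H. Rott. Belief contraction in the context of the general theory of rational choice. *J. Symb. Log.* 58(4):1426–1450, 1993.
14. K. Sauerwald. *Semantics of Belief Change Operators for Intelligent Agents: Iteration, Postulates, and Realizability.* Dissertation, doi:10.3233/DAI352.
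15. K. Sauerwald, C. Beierle. Decrement operators in belief change. arXiv:1905.08347, 2019.
16. K. Sauerwald, G. Kern-Isberner, C. Beierle. A conditional perspective for iterated belief contraction. arXiv:1911.08833, 2019.

## A Proofs

We prove the two theorems first and the two propositions afterwards. For a hesitant operator and $X\subseteq\Omega$, put

$$M_\Psi(X)=⟦\Psi\bullet\beta⟧,\qquad\text{where }⟦\neg\beta⟧=X.$$

The choice of $\beta$ does not matter under (decrement success). Nor does it under (D5), since equivalent inputs give the same beliefs at every step and so stop at the same step. By the definition of $\bullet$, we have $M_\Psi(\emptyset)=⟦\Psi⟧$, and $M_\Psi(X)$ meets $X$ whenever $X\ne\emptyset$.

For a strong faithful assignment with (decrement success), equation (1) gives

$$M_\Psi(X)=\min\nolimits_\Psi\Omega\cup\min\nolimits_\Psi X. \tag{2}$$

Since $X\cap\min_\Psi\Omega\subseteq\min_\Psi X$, it follows that

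$$M_\Psi(X)\cap X=\min\nolimits_\Psi X. \tag{3}$$

These are the semantic forms of the Harper and Levi identities [7, 12].

**Theorem 1 (restated).** *An operator on consistent states is (a) a weak decrement operator if and only if (b) it has a strong faithful assignment with (decrement success).*

*Proof.* Write $M=M_\Psi$. Passing from belief sets to their models turns four of the postulates into the following statements about all $X,Y\subseteq\Omega$:

- (D1) $⟦\Psi⟧\subseteq M(X)$.
- (D4) $M(X)\subseteq⟦\Psi⟧\cup X$.
- (D6) $M(X\cup Y)\subseteq M(X)\cup M(Y)$.
- (D7) If $X$ meets $M(X\cup Y)$, then $M(X)\subseteq M(X\cup Y)$.

*From (a) to (b).* Put $S_0=\Omega$ and $S_{i+1}=S_i\setminus M(S_i)$. These sets decrease strictly until they are empty. Let the rank of $\omega$ be the last $i$ with $\omega\in S_i$, and let $\le_\Psi$ compare ranks. The worlds of rank $i$ form the set $S_i\cap M(S_i)$. Consistency gives $\Psi\bullet\bot=\Psi$, so the worlds of rank $0$ form $⟦\Psi⟧$. This proves (1).

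We must show $M(X)=⟦\Psi⟧\cup\min_\Psi X$, which is clear for $X=\emptyset$. Otherwise let $i$ be the least rank in $X$ and put $S=S_i$. Then

$$X\subseteq S\quad\text{and}\quad X\cap M(S)=\min\nolimits_\Psi X\ne\emptyset.$$

So (D7) gives $M(X)\subseteq M(S)$, and with (D4) we get $M(X)\subseteq⟦\Psi⟧\cup\min_\Psi X$. For the reverse inclusion, (D6), (D4) and (D1) give

$$M(S)\subseteq M(X)\cup M(S\setminus X)\subseteq M(X)\cup(S\setminus X).$$

Intersecting with $X$ yields $\min_\Psi X\subseteq M(X)$, and $⟦\Psi⟧\subseteq M(X)$ is (D1).

Finally, let $\Phi$ and $\Phi'$ be the two states compared in (SFA3). By (D5), $\mathrm{Bel}(\Phi\circ^k\gamma)=\mathrm{Bel}(\Phi'\circ^k\gamma)$ for all $k$ and $\gamma$. Hence $M_\Phi=M_{\Phi'}$, and the construction gives both states the same preorder.

*From (b) to (a).* (D3) is part of (decrement success). (D2) holds because $\Psi\bullet\alpha=\Psi$ when $\alpha\notin\mathrm{Bel}(\Psi)$. (D5) follows from (SFA3) and (1). Equations (1) and (2) give (D1) and (D4). They also give (D6), since $\min_\Psi(X\cup Y)\subseteq\min_\Psi X\cup\min_\Psi Y$.

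If $X$ meets $M(X\cup Y)$, then it meets $\min_\Psi(X\cup Y)$ by (3). Thus $\min_\Psi X\subseteq\min_\Psi(X\cup Y)$, which gives (D7). ∎

The *cone* of a world is $U_\Psi(\omega)=\{\omega'\mid\omega\le_\Psi\omega'\}$. By definition,

$$\omega\in\min\nolimits_\Psi X\quad\text{iff}\quad\omega\in X\subseteq U_\Psi(\omega). \tag{4}$$

**Lemma 1.** *Take a strong faithful assignment with (decrement success), two states $\Psi,\Phi$ and a world $\omega$. Then $U_\Psi(\omega)\subseteq U_\Phi(\omega)$ if and only if, for all $X$, $\omega\in M_\Psi(X)$ implies $\omega\in M_\Phi(X)$.*

*Proof.* If $U_\Psi(\omega)\subseteq U_\Phi(\omega)$, then by (4) $\omega$ is minimal for $\Phi$ in every set in which it is minimal for $\Psi$. Now apply (2). Conversely, take $X=U_\Psi(\omega)$. Then $\omega\in\min_\Psi X\subseteq M_\Psi(X)$, so $\omega\in M_\Phi(X)\cap X=\min_\Phi X$. By (4), $X\subseteq U_\Phi(\omega)$. ∎

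The next two lemmata take the place of Lemma 3 and Proposition 5 of [15].

**Lemma 2.** *Take a strong faithful assignment with (decrement success).*

- *(i) If $\beta\prec_\Psi\gamma$, then neither formula is a tautology.*
- *(ii) Let $\omega_1\in\min_\Psi⟦\neg\beta⟧$ and $\omega_2\in\min_\Psi⟦\neg\gamma⟧$. Then $\beta\preceq_\Psi\gamma$ iff $\omega_1\le_\Psi\omega_2$, and $\beta\lll_\Psi\gamma$ iff $\omega_1\ll_\Psi\omega_2$.*

*Proof.* With $B=⟦\neg\beta⟧$ and $C=⟦\neg\gamma⟧$, the relation $\beta\preceq_\Psi\gamma$ means $M_\Psi(B)\subseteq M_\Psi(B\cup C)$. If $B$ or $C$ is empty, this holds by (2), and so does $\gamma\preceq_\Psi\beta$. This proves (i).

If $\omega_1\le_\Psi\omega_2$, then $\min_\Psi B\subseteq\min_\Psi(B\cup C)$, so $\beta\preceq_\Psi\gamma$ by (2). If $\beta\preceq_\Psi\gamma$, then $\omega_1\in\min_\Psi(B\cup C)$ by (3), so $\omega_1\le_\Psi\omega_2$. The strict parts therefore correspond too.

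A formula strictly between $\beta$ and $\gamma$ has a minimal counter-model by (i), and this lies strictly between $\omega_1$ and $\omega_2$. Conversely, a world $\omega$ strictly between $\omega_1$ and $\omega_2$ gives $\beta\prec_\Psi\neg\omega\prec_\Psi\gamma$. ∎

**Lemma 3.** *For a strong faithful assignment with (DR8)–(DR13), we have $⟦\Psi⟧\subseteq⟦\Psi\circ\alpha⟧\subseteq⟦\Psi⟧\cup⟦\neg\alpha⟧$.*

*Proof.* By (1), the models of a state are the worlds with cone $\Omega$. A counter-model of $\alpha$ keeps this cone by (DR9) and (DR10). A model of $\alpha$ keeps it by (DR8) and (DR13), and cannot acquire it by (DR8) and (DR11). ∎

**Theorem 2 (restated).** *An operator on consistent states is (a) a decrement operator if and only if (b) it has a decreasing assignment with (decrement success).*

*Proof.* By Theorem 1, under either item $\circ$ is a weak decrement operator and has a strong faithful assignment with (decrement success). Under (b) we use the given assignment. Fix $\Psi$ and $\alpha$, and put

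$$\Phi=\Psi\circ\alpha,\qquad A=⟦\alpha⟧,\qquad N=⟦\neg\alpha⟧.$$

We first rewrite (D8)–(D11) as equivalent conditions, with $X=⟦\neg\beta⟧$. Note that two total preorders agree on a set exactly when they have the same minima on all its subsets, since the minima of pairs determine the order.

**(D8)** says that $M_\Psi(X)\cap A=M_\Phi(X)\cap A$ for all $X\subseteq A$. Intersecting with $X$ gives $\min_\Psi X=\min_\Phi X$ by (3), and taking $X=\emptyset$ gives $⟦\Psi⟧\cap A=⟦\Phi⟧\cap A$. By (2), these two facts give back (D8). So (D8) is equivalent to (DR8) together with $⟦\Psi⟧\cap A=⟦\Phi⟧\cap A$.

**(D9)** says that $M_\Psi(X)\cap X=M_\Phi(X)\cap X$ for all $X\subseteq N$. By (3), this is (DR9).

**(D10)** need only be tested on the strongest $\gamma$ satisfying its premises, whose models are $A\cup M_\Phi(X)$. So it says that $M_\Psi(X)\cap N\subseteq M_\Phi(X)$ for all $X$. By Lemma 1, this means

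$$U_\Psi(\omega)\subseteq U_\Phi(\omega)\quad\text{for all }\omega\in N.$$

The part of this inclusion inside $N$ is the direction $\Rightarrow$ of (DR9). The part inside $A$ is (DR10).

**(D11)** says in the same way that $M_\Phi(X)\cap A\subseteq M_\Psi(X)$ for all $X$. By Lemma 1, this means

$$U_\Phi(\omega)\subseteq U_\Psi(\omega)\quad\text{for all }\omega\in A.$$

The part inside $A$ is the direction $\Leftarrow$ of (DR8). The part inside $N$ is the contrapositive of (DR11).

*From (a) to (b).* The four equivalences give (DR8)–(DR11). Let $\omega_1\in N$ and $\omega_2\in A$. By Lemma 2, (DR12) is the instance $\beta=\neg\omega_1$, $\gamma=\neg\omega_2$ of (D12). By (1), (D13) says $\min_\Psi\Omega\subseteq\min_\Phi\Omega$, which gives (DR13).

*From (b) to (a).* Lemma 3 gives (D13) and $⟦\Psi⟧\cap A=⟦\Phi⟧\cap A$. The four equivalences then give (D8)–(D11).

Now assume the premises of (D12), so that $⟦\neg\beta⟧\subseteq N$ and $⟦\neg\gamma⟧\subseteq A$. By Lemma 2 there are $\omega_1\in\min_\Psi⟦\neg\beta⟧$ and $\omega_2\in\min_\Psi⟦\neg\gamma⟧$, and they satisfy $\omega_2\ll_\Psi\omega_1$. Thus $\omega_1\le_\Phi\omega_2$ by (DR12). By (DR9) and (DR8), both worlds remain minimal in their sets under $\le_\Phi$. Lemma 2 gives $\beta\preceq_\Phi\gamma$. ∎

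This completes the proof of the main theorem.

*Proof of Proposition 1.* For $\alpha\equiv\top$ there is nothing to show. Otherwise put $N=⟦\neg\alpha⟧$ and $\Psi_k=\Psi\circ^k\alpha$. By (DR9), $\min_{\Psi_k}N=\min_\Psi N$ for all $k$. Fix $\omega$ in this set.

By (DR9) and (DR10), the cone of $\omega$ never shrinks as $k$ increases. While it differs from $\Omega$, there is some $\omega'\ll_{\Psi_k}\omega$. This world satisfies $\alpha$, since $\omega$ is minimal in $N$, so (DR12) adds it to the cone at the next step. Hence $\omega\in⟦\Psi_k⟧$ for some $k$.

So there is a least $n$ for which $⟦\Psi_n⟧$ meets $N$. By (1), $⟦\Psi_n⟧\cap N=\min_{\Psi_n}N=\min_\Psi N$. Repeated use of Lemma 3 gives $⟦\Psi⟧\subseteq⟦\Psi_n⟧\subseteq⟦\Psi⟧\cup N$. Therefore $⟦\Psi_n⟧=⟦\Psi⟧\cup\min_\Psi N$. ∎

*Proof of Proposition 2.* Suppose that (b) holds and $⟦\Psi⟧=\emptyset$. Choose $\omega\in\min_\Psi\Omega$ and take $\alpha=\omega$. By (DR13), $\omega$ remains minimal in $\Omega$ in every state $\Psi\circ^k\alpha$. But $⟦\Psi\bullet\alpha⟧=\min_\Psi(\Omega\setminus\{\omega\})$ is non-empty and omits $\omega$, contrary to (SFA2).

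In Example 1, (D2), (D3) and (D5) are clear, and $\bullet$ equals $\circ$. The non-empty states are closed under $\circ$. Order the two worlds so that $K$ is the lowest layer, which gives a strong faithful assignment on these states. If a model of $\alpha$ lies strictly below a counter-model, a step makes them equally plausible. Otherwise it changes nothing. Thus (DR8)–(DR13) hold, and Proposition 1 and Theorem 2 give all postulates at the non-empty states.

At the state $\emptyset$ we use the set forms of the postulates above, which do not depend on consistency. We have $M_\emptyset(X)=X$, which gives (D1), (D4), (D6) and (D7). It also makes $\prec_\emptyset$ empty, so (D12) is vacuous. (D13) is trivial.

Finally, $\emptyset\circ\alpha=N$, where $N=⟦\neg\alpha⟧$. The inclusions $N\subseteq M_N(X)\subseteq N\cup X$ give (D9), (D10) and (D11). The second inclusion is an equality when $X\subseteq⟦\alpha⟧$, which gives (D8). ∎
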